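\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\e}[1]{Eq.~(\ref{#1})}
\newcommand{\lr}[1]{\langle #1 \rangle}

\begin{document}

\title{Do rate, CV, and skewness determine the time constant and the input of a
white-noise-driven leaky integrate \& fire neuron?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If the membrane time constant $\tau$ of a white-noise-driven leaky integrate \&
fire neuron is known, the firing rate and the coefficient of variation (CV) of
the interspike interval determine the mean input $\mu$ and the noise intensity
$D$. If $\tau$ is unknown, it is natural to add the skewness of the interval as
a third statistic. For the model without refractory period, we show analytically
that this is guaranteed to work exactly when the CV is at least one. For every
rate, every CV below one, and every $K>1$, we construct two neurons that have
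this rate, this CV, and equal skewness, although their time constants differ by
the factor $K$. For $CV\ge1$ we prove that the three statistics determine
$(\tau,\mu,D)$, and we find the exact range of the skewness.
\end{abstract}

\section{Introduction}

The leaky integrate \& fire (LIF) neuron with white Gaussian input is often
fitted to spike trains for which no voltage recording exists. Its interspike
interval (ISI) distribution depends on three numbers: the membrane time constant
$\tau$, the mean input $\mu$, and the noise intensity $D$. A common procedure is
to assume a value of $\tau$ and to obtain $\mu$ and $D$ from the first two ISI
moments \citep{InoSat95}. \citet{VilLin09} proved that this has at most one
solution: for known $\tau$, the firing rate and the coefficient of variation
(CV) fix the input. They used this fact to compare different neuron models in
the same firing regime \citep{VilLin09b}.

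Without a voltage recording, however, $\tau$ is usually unknown as well. The
obvious remedy is a third moment, and estimating three parameters from three ISI
moments goes back to the work of \citet{TucRic78} on Stein's model. For the
white-noise LIF, series for the moments were given by \citet{RicSat88}.
\citet{ShiSak99} determined numerically which pairs of CV and skewness the model
can produce and compared them with cortical data. Three parameters have also
been fitted to the full ISI density \citep{SirKni11}, and likelihood fits show
that a change of $\tau$ can be approximately compensated by a change of the
input \citep{LadMcK19}. We know of no earlier proof or disproof that the first
three moments determine the three parameters.

Here we settle this question for the LIF without refractory period. The answer
changes precisely at the Poisson value of the CV. At every CV below one there
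are different neurons with exactly the same first three moments, and their time
constants can be arbitrarily far apart. At every CV of one or more there are no
such pairs. This is therefore the exact extent to which the result of
\citet{VilLin09} carries over to three parameters and three moments. From their
paper we take the strategy of differentiating one statistic along a contour line
of another, which they credit to J.~Br\"ocker.

The model, the precise statements, and the contour lines are introduced in
sec.~\ref{sec:model}. In sec.~\ref{sec:ends} we study the skewness at the two
ends of a contour line. The counterexamples follow in sec.~\ref{sec:low} and the
proof of uniqueness in sec.~\ref{sec:high}. Open questions are collected in
sec.~\ref{sec:conc}.

\section{Leaky integrate \& fire neuron with unknown time constant}
\label{sec:model}

\subsection{The model and its first passage time}

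We measure the voltage so that the reset is at $0$ and the threshold at $1$, and
keep physical units for time. Between spikes,
\begin{equation}
\tau\dot v=-v+\mu+\sqrt{2D\tau}\,\xi(t),\qquad \tau>0,\quad \mu\in\mathbb R,\quad D>0,
\end{equation}
where $\xi$ is Gaussian white noise with $\lr{\xi(t)\xi(t')}=\delta(t-t')$. The
ISI $T$ is the first passage time from $0$ to $1$. Firing is called tonic for
$\mu>1$ and noise-induced for $\mu<1$.

In the time $t/\tau$, the variable $x=(v-\mu)/\sqrt D$ obeys
$\dot x=-x+\sqrt2\,\xi$, with reset and threshold at
\begin{equation}
x_r=-\mu/\sqrt D,\qquad x_{th}=(1-\mu)/\sqrt D .
\end{equation}
Pairs $(\mu,D)$ correspond one-to-one to pairs $x_r<x_{th}$.

\subsection{Measures and statement of the results}

Let $\kappa_n$ be the $n$th cumulant of $T/\tau$, and write $M=\kappa_1$. The
rate $r$, the coefficient of variation $C$, and the skewness $S$ are
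\begin{equation}
r=\frac1{\tau M},\qquad C=\frac{\kappa_2^{1/2}}{M},\qquad
S=\frac{\kappa_3}{\kappa_2^{3/2}} .
\end{equation}
Prescribing $(r,C,S)$ is the same as prescribing $\lr T$, $\lr{T^2}$, and
$\lr{T^3}$. We will prove the following two statements for every $r>0$.

\begin{description}
\item[(A) Non-uniqueness.] \emph{Let $0<C<1$. There is a number
$S_{\min}(C)<\min(3C,2)$ such that every triple $(r,C,S)$ with
$S_{\min}(C)<S<\min(3C,2)$ is produced by at least two LIF neurons, which differ
both in $\tau$ and in $(\mu,D)$. Moreover, for every $K>1$ there are two LIF
neurons with rate $r$, CV $C$, and equal skewness whose time constants have the
ratio $K$.}

\item[(B) Uniqueness.] \emph{Let $C\ge1$. The triple $(r,C,S)$ is produced by an
LIF neuron if and only if
\begin{equation}
\frac{3C^4+1}{2C^3}<S<3C,
\label{range}
\end{equation}
and in that case $(\tau,\mu,D)$ is unique.}
\end{description}

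\subsection{The first three cumulants}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution
function, and put
\begin{equation}
u(x)=\frac{\Phi(x)}{\varphi(x)}=\int_0^\infty ds\,e^{xs-s^2/2},\qquad u_x=1+xu .
\label{u}
\end{equation}
A subscript $x$ denotes a derivative. For $\lambda>0$ one has the classical
formula \citep{DarSie53}
\[
\lr{e^{-\lambda T/\tau}}=\frac{\psi(x_r)}{\psi(x_{th})},\qquad
\psi(x)=\int_0^\infty ds\,s^{\lambda-1}e^{xs-s^2/2},\qquad
\psi_{xx}-x\psi_x=\lambda\psi .
\]
Since $\varphi\psi_x=\lambda\int_{-\infty}^x\varphi\psi\le\lambda\Phi\psi$, the
function $q=\psi_x/\psi$ satisfies $0<q\le\lambda u$. Integrating
$(\varphi q)_x=\varphi(\lambda-q^2)$ gives
$q=\lambda u-\varphi^{-1}\int_{-\infty}^x\varphi q^2$. By iteration,
\[
q=\lambda u-\lambda^2uP+\lambda^3uR+O(\lambda^4),
\]
uniformly on left half-lines, where $uP=\varphi^{-1}\int_{-\infty}^x\varphi u^2$
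and $uR=2\varphi^{-1}\int_{-\infty}^x\varphi u^2P$.

These expressions simplify if the mean passage time itself serves as the
coordinate. Let $z=\int_0^x u$. It ranges over all of $\mathbb R$, because
$u\sim1/|x|$ as $x\to-\infty$. From now on $\Phi$, $P$, $R$, and $a=u^2$ are
regarded as functions of $z$, and a prime means $d/dz$. Then
\begin{equation}
P=\frac1\Phi\int_{-\infty}^z\Phi\,dz,\qquad
R=\frac2\Phi\int_{-\infty}^z\Phi P\,dz,
\label{PR}
\end{equation}
\begin{equation}
\Phi'=\frac\Phi a,\qquad P'=1-\frac Pa,\qquad R'=2P-\frac Ra .
\label{ode}
\end{equation}
If $z_0$ and $z_1$ are the positions of reset and threshold, the expansion of
$-\ln\lr{e^{-\lambda T/\tau}}=\int_{x_r}^{x_{th}}q\,dx$ yields
\begin{equation}
M=z_1-z_0,\qquad \kappa_2=2\int_{z_0}^{z_1}P\,dz,\qquad
\kappa_3=6\int_{z_0}^{z_1}R\,dz .
\label{cum}
\end{equation}

We will use the abbreviations
\begin{equation}
p=P',\qquad k=\frac p{1-p}=\frac aP-1,\qquad c=\frac R{P^2},\qquad
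j=\Big(\frac RP\Big)'=2-c,
\end{equation}
where the identities follow from \e{ode}. The following properties are proved in
the Appendix.
\begin{description}
\item[(P1)] $a'>0$ and $a''>0$. The slope $p$ increases strictly from $0$ to
$1$, and $P$ increases from $0$ to $\infty$. Both $P$ and $R$ are integrable at
$-\infty$, and $P\sim z$, $R\sim z^2$ as $z\to\infty$.
\item[(P2)] $\frac23p\le j\le2p$ everywhere, and $j>p$ wherever $p\le\frac23$.
\item[(P3)] $P/2\le p\le3P$ for all sufficiently negative $z$.
\end{description}

\subsection{Contour lines of the CV}

Fix $C>0$. For each $M>0$ the equation
\begin{equation}
2\int_{z_0}^{z_0+M}P\,dz=C^2M^2
\label{contour}
\end{equation}
has exactly one solution $z_0(M)$, because the left side increases from $0$ to
$\infty$ with $z_0$. (This recovers the LIF result of \citet{VilLin09}.) The
solution is smooth in $M$ by the implicit function theorem.

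The neurons with given $r$ and $C$ therefore form a single curve, parametrized
by $M=1/(r\tau)\in(0,\infty)$. Different points of the curve have different
$\tau$. They also have different $(\mu,D)$, since $(\mu,D)$ determines $M$. We
write $S(M)$ for the skewness along this curve. Our question is whether $S(M)$
is injective.

\section{The skewness at the ends of a contour line}
\label{sec:ends}

\subsection{Long time constants}

We claim that, for every $C>0$,
\begin{equation}
\lim_{M\to0}S(M)=3C,\qquad S(M)<3C\ \text{ for all small }M .
\label{left}
\end{equation}
The limit is the skewness of the inverse Gaussian ISI of the perfect integrate
\& fire neuron.

Let a bar denote the average over $[z_0,z_1]$. By \e{contour},
$\bar P=C^2M/2$, so $z_0$ and $z_1$ tend to $-\infty$ as $M\to0$. Property (P3)
then gives $P=\bar P(1+O(M))$ on this interval, and hence
\[
\overline{P^2}=\bar P^2+\overline{(P-\bar P)^2}=\bar P^2(1+O(M^2)).
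\]
Using \e{cum} and $R=(2-j)P^2$, we obtain
\[
\frac S{3C}=\frac{\bar R}{2\bar P^2}=1-\frac{\overline{jP^2}}{2\bar P^2}+O(M^2).
\]
By (P2) and (P3), $P/2\le j\le6P$. The subtracted term is therefore $O(M)$ and
at least $\bar P/4=C^2M/8$. This proves \e{left}.

\subsection{Short time constants}

At the other end we claim that
\begin{equation}
\lim_{M\to\infty}S(M)=
\begin{cases}2,& C\le1,\\ (3C^4+1)/(2C^3),& C\ge1,\end{cases}
\label{right}
\end{equation}
and that
\begin{equation}
S(M)<2\ \text{ for all large }M\ \text{ if }C<1 .
\label{below}
\end{equation}

Put $Z_2=2\int_{-\infty}^zP$ and $Z_3=3\int_{-\infty}^zR$, so that
\[
\kappa_2=Z_2(z_1)-Z_2(z_0),\qquad \kappa_3=2[Z_3(z_1)-Z_3(z_0)] .
\]
By (P1), $Z_n\to0$ at $-\infty$ and $Z_n\sim z^n$ at $+\infty$. Let
$M\to\infty$. From $Z_2(z_1)\ge C^2M^2$ we see that $z_1\to\infty$, and from
$2P(z_0)\le C^2M$ that $z_1/M$ is bounded. Every limit point $b\ge0$ of $z_1/M$
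satisfies $b^2-(b-1)_+^2=C^2$, where $(\cdot)_+$ is the positive part. Hence
$z_1/M$ converges, to $b=C$ if $C\le1$ and to $b=(C^2+1)/2$ if $C\ge1$. The
skewness tends to $2[b^3-(b-1)_+^3]/C^3$, which is \e{right}.

For \e{below} we note that
\[
\big[(R/P)^3\big]'=3R\,c(2-c)\le3R=Z_3' .
\]
The inequality is strict near $-\infty$, where $c\to2$. Both $(R/P)^3$ and $Z_3$
vanish at $-\infty$, so $R/P<Z_3^{1/3}$ everywhere. Consequently
\[
\big(Z_2-Z_3^{2/3}\big)'=2P-2RZ_3^{-1/3}>0,
\]
and $Z_2-Z_3^{2/3}$ is positive and increasing. It thus stays above a positive
constant at $z_1$ as $M\to\infty$. If $C<1$, then $z_0/M\to C-1<0$, and so
$Z_2(z_0)\to0$. For large $M$ it follows that
\[
\kappa_2=Z_2(z_1)-Z_2(z_0)>Z_3(z_1)^{2/3}>(\kappa_3/2)^{2/3},
\]
which is \e{below}.

\section{Neurons with a CV below one}
\label{sec:low}

\subsection{Construction of neurons with equal rate, CV, and skewness}

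Let $C<1$. By Eqs.~(\ref{left})--(\ref{below}), the continuous function $S(M)$
approaches both of its limits, $3C$ and $2$, from below. It therefore attains a
global minimum $S_{\min}(C)<\min(3C,2)$ at some $M_0\in(0,\infty)$. Every value
strictly between $S_{\min}(C)$ and $\min(3C,2)$ is taken on each side of $M_0$.

Now let $K>1$. The difference $S(M)-S(KM)$ is nonnegative at $M=M_0/K$ and
nonpositive at $M=M_0$, so it vanishes at some $M$ between these points. The
neurons at the positions $M$ and $KM$ of the contour line, with time constants
$1/(rM)$ and $1/(rKM)$, have the same rate, CV, and skewness. This proves (A).

\subsection{Consequences and an example}

The same limits, together with the intermediate value theorem, show which
distinctions three moments can miss.
\begin{itemize}
\item For $C<2/3$, the function $S(M)$ takes the value $3C$. Some leaky neuron
thus has exactly the first three moments of the perfect integrator with the same
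rate and CV.
\item For $2/3<C<1$, it takes the value $2$. Some leaky neuron then has exactly
the first three ISI moments of a Poisson process with dead time.
\item For $C=2/3$, both limits equal $2$, and every skewness slightly below $2$
occurs near both ends of the contour line. Since $x_{th}\to-\infty$ at one end
and $x_{th}\to\infty$ at the other, one of the two neurons is tonic and the
other is noise-induced.
\end{itemize}

Although we found the ambiguous range through limits, it is reached at moderate
parameters. For $\mu=1$ one has the classical representation
$T/\tau=\frac12\ln[1+1/(DN^2)]$ with a standard normal variable $N$ (cf.\ the
threshold regime in \citet{DitLan05}). As $D\to0$, the cumulants $\kappa_2$ and
$\kappa_3$ increase to those of $-\ln|N|$, which are $\pi^2/8$ and
$7\zeta(3)/4$. For $x<0$ we have $P<u^2<x^{-2}$, so $Z_2(z_0)<x_r^{-2}=D$. With
Jensen's inequality for the mean, this gives
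\[
\kappa_2>\frac{\pi^2}8-D,\qquad \kappa_3<\frac{7\zeta(3)}4,\qquad
M\le\lr{-\ln|N|}+\frac12\ln\Big(1+\frac1D\Big),
\]
where $\lr{-\ln|N|}<0.6352$. At $D=1/9$ we find $M<1.79$ and $S<1.77<3C$, while
$M>1.73$ and $\kappa_2<\pi^2/8$ give $C<2/3$. This neuron fires at about
$28$~Hz if $\tau=20$~ms. Every skewness between its own and $3C$ is ambiguous at
its rate and CV.

\section{Uniqueness of the parameters for a CV of at least one}
\label{sec:high}

We now show that $dS/dM<0$ for all $M$ if $C\ge1$. Together with
Eqs.~(\ref{left}) and (\ref{right}), this proves (B). The proof has three steps.
We write $-dS/dM$ as a positive multiple of the covariance of a decreasing
function $\eta$ and a second function $\rho$. We then give a criterion for the
running average of $\rho$ to decrease, which makes the covariance positive.
Finally, we verify the criterion. Only the last step uses $C\ge1$.

\subsection{The derivative of the skewness along a contour line}

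Fix a point of the contour line. Let $\beta(z)=z-z_0+M\,dz_0/dM$, so that
$\beta(z_i)=M\,dz_i/dM$ for $i=0,1$, and define
\[
X=P-\beta P',\qquad Y=2R-\beta R' .
\]
Differentiating \e{contour} gives $[\beta P]_{z_0}^{z_1}=2\int_{z_0}^{z_1}P$.
We also differentiate $S=6(CM)^{-3}\int_{z_0}^{z_1}R$. After integration by
parts the two results read
\begin{equation}
\int_{z_0}^{z_1}X\,dz=0,\qquad
M\frac{dS}{dM}=-\frac{6J}{(CM)^3},\qquad J=\int_{z_0}^{z_1}Y\,dz .
\label{J}
\end{equation}
We must show that $J>0$.

From \e{ode} we have
\begin{equation}
P''+\frac{P'}a=\frac{a'P}{a^2},\qquad R''+\frac{R'}a=2P'+\frac{a'R}{a^2},
\label{second}
\end{equation}
and therefore
\[
X'+\frac Xa=\eta\,\frac{a'P}{a^2},\qquad
Y'+\frac Ya=2X+\eta\,\frac{a'R}{a^2},\qquad \eta=\frac a{a'}-\beta .
\]
By (P1), $\eta'=-aa''/a'^2<0$. The integrating factor of both equations is
$\Phi$. Here and below, integrals converge and boundary terms vanish at
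$-\infty$, because $\Phi$ has Gaussian decay in $x$ and all other factors grow
at most like powers of $|x|$. Thus
\begin{align*}
X(s)&=\int_{-\infty}^s\frac{\Phi(z)}{\Phi(s)}\,\eta\,\frac{a'P}{a^2}\,dz,\\
Y(s)&=\int_{-\infty}^s\frac{\Phi(z)}{\Phi(s)}\,\eta\,\frac{a'P}{a^2}
\Big[\frac RP+2(s-z)\Big]dz .
\end{align*}
For $z<z_1$ we introduce
\[
Q(z)=\int_{\max(z,z_0)}^{z_1}\frac{\Phi(z)}{\Phi(s)}\,ds,\qquad
Q_1(z)=\int_{\max(z,z_0)}^{z_1}(s-z)\frac{\Phi(z)}{\Phi(s)}\,ds,
\]
\[
B(z)=\int_{-\infty}^zQ\,\frac{a'P}{a^2}\,dz,\qquad
\rho=\frac RP+\frac{2Q_1}Q .
\]
Then $dB$ is a finite positive measure. Exchanging the order of integration in
\e{J} gives
\begin{equation}
\int_{-\infty}^{z_1}\eta\,dB=0,\qquad J=\int_{-\infty}^{z_1}\eta\rho\,dB .
\label{cov}
\end{equation}

\subsection{A criterion for the sign of the derivative}

Let $m(z)=B(z)^{-1}\int_{-\infty}^z\rho\,dB$ be the running average of $\rho$,
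and put $G=B(m-\rho)$. Then
\[
m'=-\frac{GB'}{B^2},\qquad G'=-\rho'B .
\]
If $G>0$ on $(-\infty,z_1)$, then $m$ is strictly decreasing. In that case
\e{cov} and integration by parts give
\[
J=\int_{-\infty}^{z_1}\eta\,[\rho-m(z_1)]\,dB
=-\int_{-\infty}^{z_1}\eta'B\,[m-m(z_1)]\,dz>0 .
\]
It is therefore enough to prove $G>0$.

For $z<z_0$ we have $(Q_1/Q)'=-1$, so $\rho'=j-2=-c<0$. Hence $G>0$ on
$(-\infty,z_0]$.

For $z_0<z<z_1$ we have $Q'=Q/a-1$ and $Q_1'=Q_1/a-Q$, so that
\[
\rho'=d-c,\qquad d=\frac{2Q_1}{Q^2} .
\]
Write $P_0=P(z_0)$, $R_0=R(z_0)$, and $\Delta=P-P_0$. On this interval,
\[
B=Qp+\Delta,\qquad \int_{-\infty}^z\rho\,dB=QR'+2Q_1p+R-R_0 .
\]
Both identities are checked by differentiation with \e{second}. Below $z_0$ they
hold without the terms $\Delta$ and $R-R_0$, which fixes the constants of
integration. Subtracting $\rho$ times the first identity from the second yields
\begin{equation}
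G=Q\,(jP-d\,\Delta)+P_0\int_{z_0}^zj(s)\,ds .
\label{G}
\end{equation}
As $z\to z_1$, both $Q$ and $Qd=2Q_1/Q$ tend to zero, so $G$ has a positive
limit. If $G$ were not positive throughout $(z_0,z_1)$, it would have a
nonpositive interior minimum, and there $\rho'=0$. We have arrived at the
following criterion: \emph{it suffices to show that \e{G} is positive at every
$z\in(z_0,z_1)$ with $d=c$.}

\subsection{Verification of the criterion for $C\ge1$}

We shift the coordinate so that $z_0=0$ and $z_1=M$, and fix $z\in(0,M)$ with
$d=c$. Functions written without an argument are evaluated at this point. Put
\[
\ell=M-z,\qquad w(s)=\frac{\Phi(z)}{\Phi(s)},\qquad \gamma=\frac\ell Q .
\]
The average of $w$ over $[z,M]$ is $1/\gamma<1$. Since $w$ is decreasing,
$Q_1\le\ell Q/2$, that is,
\begin{equation}
d\le\gamma .
\label{dg}
\end{equation}
The assumption $C\ge1$ reads
\begin{equation}
\int_0^MP(s)\,ds\ge\frac{M^2}2 .
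\label{C1}
\end{equation}

\subsubsection{The case $p\le2/3$}

For $0\le s\le z$ we have $P(s)\le P_0+s$. For $s\ge z$, \e{PR} gives
$P(s)\le w(s)P+s-z$. Inserting both bounds into \e{C1}, we find
\[
\frac{(z+\ell)^2}2\le P_0z+\frac{z^2}2+PQ+\frac{\ell^2}2,
\qquad\text{i.e.}\qquad \gamma\le\frac Pz+\frac{P_0}Q .
\]
The convexity of $P$ gives $\Delta\le pz$. With \e{dg} it follows that
\[
Qd\,\Delta\le QPp+P_0\int_0^zp(s)\,ds .
\]
On all of $[0,z]$ we have $p(s)\le2/3$, and hence $p(s)<j(s)$ by (P2). Thus
\e{G} is positive.

\subsubsection{The case $p>2/3$}

Here $k>2$. In \e{G} we insert $j=2-c=2-d$ and use \e{dg}. By (P2) we also have
$\int_0^zj(s)\,ds\ge\frac23\Delta$. The result is
\begin{equation}
\frac G\ell\ge P_0\Big(1+\frac{2\Delta}{3\ell}\Big)-2P\Big(1-\frac1\gamma\Big).
\label{G2}
\end{equation}
To control the last term we will show that
\begin{equation}
P\gamma^k\le P_0(1+k)(1+\delta),\qquad \delta=\frac\Delta M .
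\label{key}
\end{equation}

For $s\ge z$ we have $(\ln P)'(s)=k(s)/a(s)\ge k\,(\ln\Phi)'(s)$, and therefore
\begin{equation}
P(s)\ge P\,w(s)^{-k} .
\label{growth}
\end{equation}
By Jensen's inequality, the average of $w^{-k}$ over $[z,M]$ is at least
$\gamma^k$. If $M<P_0$, this already gives $P\gamma^k\le P(M)\le P_0+M<2P_0$,
and \e{key} holds.

Suppose then that $M\ge P_0$, and consider $E(s)=s-P(s)+P_0$. This function is
concave, with $E(0)=0$ and $E'(s)=P(s)/a(s)=p(s)/k(s)$. By \e{C1},
$\int_0^ME\le P_0M$. Since $E(s)/s$ is nonincreasing,
\[
\frac{\int_z^ME(s)\,ds}{\int_z^Ms\,ds}\le
\frac{\int_0^ME(s)\,ds}{\int_0^Ms\,ds}\le\frac{2P_0}M .
\]
The average of $E$ over $[z,M]$ is thus at most $P_0(1+z/M)$. On the other hand,
\e{growth} gives $E'(s)\ge(P/k)(w^{-k})'(s)$ for $s\ge z$. Integrating this from
$z$ and then averaging over $[z,M]$, we obtain
\[
E(z)+\frac Pk(\gamma^k-1)\le P_0\Big(1+\frac zM\Big).
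\]
Now $z=\Delta+E(z)$. Also $E(z)\ge\Delta/k$, because $k(s)\le k$ on $[0,z]$. As
$1-P_0/M\ge0$, it follows that
\[
\frac Pk(\gamma^k-1)\le P_0(1+\delta)-\frac\Delta k\Big(1-\frac{P_0}M\Big).
\]
Multiplication by $k$ and the relation $P-\Delta=P_0$ turn this into \e{key}.

The maximum of $y^k(1-y)$ on $[0,1]$ is $k^k/(1+k)^{1+k}$. With $y=1/\gamma$ and
$k>2$, \e{key} therefore implies
\[
2P\Big(1-\frac1\gamma\Big)\le2P_0(1+\delta)\Big(1+\frac1k\Big)^{-k}
\le\frac89P_0(1+\delta).
\]
Finally, $\Delta\le z$ gives $\Delta/\ell\ge\delta/(1-\delta)\ge\delta+\delta^2$.
Inserting these two estimates into \e{G2}, we find
\[
\frac G\ell\ge\frac{P_0}9\,(1-2\delta+6\delta^2)>0 .
\]
The criterion holds in both cases. Hence, for $C\ge1$, the skewness decreases
strictly from $3C$ to $(3C^4+1)/(2C^3)$ along the contour line, and it takes
each value in \e{range} exactly once. This value of $M$ determines $\tau$ through
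the rate and $(\mu,D)$ through \e{contour}, which proves (B).

\section{Conclusions}
\label{sec:conc}

For the white-noise-driven LIF without refractory period, the skewness can
replace knowledge of the membrane time constant whenever the CV is at least one.
At fixed rate and CV it is then a strictly increasing function of $\tau$. At
every smaller CV there is an interval of skewness values for which a
three-moment fit has several exact solutions, and there is no uniform bound on
the ratio of their time constants.

The failure is not caused by the mere presence of a third parameter. Suppose
that $\tau$ is known and an absolute refractory period is unknown. This period
does not affect $\kappa_2$ or $\kappa_3$. Along a line of constant $\kappa_2$,
\e{cum} gives $d\kappa_3/dz_0=6P(z_0)\int_{z_0}^{z_1}j\,dz>0$. The two cumulants
thus fix $(\mu,D)$ at any CV, and the mean ISI then fixes the refractory period.

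We have not determined whether more than two neurons can share a triple
$(r,C,S)$, nor whether the fourth moment always separates such neurons. Our
statements also concern exact moments. How many intervals are needed to estimate
$\tau$ when $C\ge1$ is a separate question.

\appendix
\section{Properties of the auxiliary functions}

Here we prove (P1)--(P3). By \e{u}, the functions $u$, $u_x$, and $u_{xx}$ are
positive. As $x\to-\infty$ they behave like $|x|^{-1}$, $|x|^{-2}$, and
$2|x|^{-3}$, respectively.

\subsection*{Proof of (P1)}

We have $a'=2u_x>0$ and $a''=2u_{xx}/u>0$, and $a'$ increases from $0$ to
$\infty$. Integrating $(\Phi a)'=\Phi+\Phi a'$ gives
\begin{equation}
k=\frac aP-1=\frac{\int_{-\infty}^z\Phi a'\,dz}{\int_{-\infty}^z\Phi\,dz},
\qquad k'=\frac{a'-k}P .
\label{k}
\end{equation}
So $k$ is a running average of $a'$. It satisfies $0<k<a'$ and increases
strictly from $0$ to $\infty$, and $p=k/(1+k)$ increases strictly from $0$ to
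$1$. This gives $P\sim z$ at $+\infty$, and then $R\sim z^2$ by \e{PR}. Moreover
$P<a$, and $R<2P^2$ because $P$ is increasing. Since $a\,dz=u^3dx$, both $P$ and
$R$ vanish and are integrable at $-\infty$.

\subsection*{An inequality between $k$ and $a'$}

We show that
\begin{equation}
a'<2k\quad\text{wherever }k\le2 .
\label{ak}
\end{equation}

First, the function $h=2u_x-u^2$ is positive for $x\le1/2$. To see this, note
that \e{u} implies
\begin{equation}
uu_{xx}=u^2+u_x^2-u_x .
\label{uxx}
\end{equation}
At a zero of $h$ this gives $h_x=-2xu_x$. Thus $h$ can cross zero only upwards
for $x<0$ and only downwards for $x>0$. It remains to observe that
$h\sim x^{-2}$ at $-\infty$, that $h(0)=2-\pi/2>0$, and that
$h(\frac12)=(2-u(\frac12))(1+u(\frac12))>0$, because
\[
u(\tfrac12)<e^{1/8}\big(\sqrt{\pi/2}+\tfrac12\big)<1.99 .
\]

Next let $g=\Phi P(2k-a')$. It vanishes at $-\infty$, and \e{k} gives
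$g'=\Phi(a'-a''P)$. Since $a''P/a'<uu_{xx}/u_x\to0$ at $-\infty$, the function
$g$ is positive for sufficiently negative $z$. At its first zero, if there is
one, we have $k=u_x$, $P=u^2/(1+u_x)$, and $g'\le0$. These relations give
$u_x(1+u_x)\le uu_{xx}$, which by \e{uxx} means $h\le0$. Therefore $x>1/2$ and
$u^2\ge2+2xu>2+u$ at this point. It follows that $u>2$ and $k=1+xu>2$. As $k$ is
increasing, \e{ak} is proved.

\subsection*{Proofs of (P2) and (P3)}

From \e{ode} we obtain
\begin{equation}
Pj'=2p-(1+p)j,\qquad (\Phi P^2j)'=2\Phi Pp .
\label{j}
\end{equation}
We have $0<j<2$, and $Pp$ is increasing. Integration of the second equation from
$-\infty$ therefore gives $j\le2p$.

Where $p\le2/3$, that is, where $k\le2$, Eqs.~(\ref{k}) and (\ref{ak}) yield
\[
Pp'=\frac{a'-k}{(1+k)^2}<\frac k{(1+k)^2}=p(1-p).
\]
On this half-line
\[
\big[\Phi P^2(j-p)\big]'=\Phi P\,[\,p(1-p)-Pp'\,]>0,
\]
and so $j>p$. In particular $j>2/3$ at its right end. Beyond that point the
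first equation in \e{j} shows that $j'>0$ whenever $j<4/5$. Hence $j$ stays
above $2/3>\frac23p$, which completes the proof of (P2).

For sufficiently negative $z$ we have $a'/2<k<a'$. Property (P3) now follows
from $p/P=k/a$ and $a'/a=2u_x/u^2\to2$.

\begin{thebibliography}{99}

\bibitem[Darling and Siegert(1953)]{DarSie53}
Darling, D.~A. and Siegert, A.~J.~F. (1953).
The first passage problem for a continuous Markov process.
{\em Ann. Math. Statist.}, 24:624--639.

\bibitem[Ditlevsen and Lansky(2005)]{DitLan05}
Ditlevsen, S. and Lansky, P. (2005).
Estimation of the input parameters in the Ornstein-Uhlenbeck neuronal model.
{\em Phys. Rev. E}, 71:011907.

\bibitem[Inoue et~al.(1995)]{InoSat95}
Inoue, J., Sato, S., and Ricciardi, L.~M. (1995).
On the parameter estimation for diffusion models of single neuron's activities.
{\em Biol. Cybern.}, 73:209--221.

\bibitem[Ladenbauer et~al.(2019)]{LadMcK19}
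Ladenbauer, J., McKenzie, S., English, D.~F., Hagens, O., and Ostojic, S. (2019).
Inferring and validating mechanistic models of neural microcircuits based on
spike-train data. {\em Nat. Commun.}, 10:4933.

\bibitem[Ricciardi and Sato(1988)]{RicSat88}
Ricciardi, L.~M. and Sato, S. (1988).
First-passage-time density and moments of the Ornstein-Uhlenbeck process.
{\em J. Appl. Probab.}, 25:43--57.

\bibitem[Shinomoto et~al.(1999)]{ShiSak99}
Shinomoto, S., Sakai, Y., and Funahashi, S. (1999).
The Ornstein-Uhlenbeck process does not reproduce spiking statistics of neurons
in prefrontal cortex. {\em Neural Comput.}, 11:935--951.

\bibitem[Sirovich and Knight(2011)]{SirKni11}
Sirovich, L. and Knight, B. (2011).
Spiking neurons and the first passage problem.
{\em Neural Comput.}, 23:1675--1703.

\bibitem[Tuckwell and Richter(1978)]{TucRic78}
Tuckwell, H.~C. and Richter, W. (1978).
Neuronal interspike time distributions and the estimation of neurophysiological
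and neuroanatomical parameters. {\em J. Theor. Biol.}, 71:167--183.

\bibitem[Vilela and Lindner(2009a)]{VilLin09}
Vilela, R.~D. and Lindner, B. (2009a).
Are the input parameters of white noise driven integrate and fire neurons
uniquely determined by rate and CV?
{\em J. Theor. Biol.}, 257:90--99. arXiv:0912.2366.

\bibitem[Vilela and Lindner(2009b)]{VilLin09b}
Vilela, R.~D. and Lindner, B. (2009b).
Comparative study of different integrate-and-fire neurons: spontaneous activity,
dynamical response, and stimulus-induced correlation.
{\em Phys. Rev. E}, 80:031909. arXiv:0912.2336.

\end{thebibliography}

\end{document}
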